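\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\def\x{\mathbf{x}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ocal{\mathcal{O}}
\def\C{\mathcal{C}}
\def\Loss{\mathcal{L}}
\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}

\title{The Dimension-Free Complexity of Rank-Constrained Convex Minimization\\ and Its Application to Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much it costs to learn a low rank similarity to global optimality. The task is to minimize a convex loss, such as the hinge loss on all pairs of images, over matrices of rank $r$. Known guarantees need a well-conditioned loss, a special entrywise loss, or an output of larger rank. We remove all three restrictions. For every convex Lipschitz loss, an alternating method that moves one factor along a random projection of the gradient finds an $\e$-optimal matrix of rank $r$ with $\exp(\Ocal(r^2/\e^2))$ gradient evaluations, whatever the dimension. The exponent is optimal among all randomized first-order methods. It remains optimal when the output may have any rank up to $0.99\,r/(4\e^2)$, whereas at rank $1.01\,r/(4\e^2)$ the cost is only $\Ocal(1/\e^2)$. The worst-case benefit of overparameterization is thus all or nothing, with a sharp threshold. As an application, we obtain an efficient approximation scheme for low rank similarity learning with the squared hinge loss on arbitrary data. Under the gap exponential time hypothesis, its exponent is optimal among all algorithms when the margins may depend on the pair.
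\end{abstract}

\section{Introduction}

A retrieval system orders its database by similarity to a query. A standard choice is the bilinear model $\mathrm{Sim}_M(\x_i,\x_j)=\x_i^\top M\x_j$, trained with a convex loss that asks relevant pairs to score higher than irrelevant ones~\cite{chechik}. When the dimension $d$ is large, one writes $M=LR^\top$ with $L,R\in\R^{d\times r}$. Each image is then stored as $r$ numbers, but training is no longer a convex problem.

Qian, Baytas, Jin, Jain and Zhu~\cite{qian} train this model on all pairs of $n$ images. They clip the target of a matrix regression repeatedly, in order to imitate the squared hinge loss, and they update $L$ and $R$ in turn from randomly projected data. Their aim is a globally optimal solution. Their guarantee, however, concerns a fixed target and not the hinge loss. It also assumes that $M\mapsto X^\top MX$ is a restricted isometry, where $X\in\R^{d\times n}$ holds the data. This cannot hold in the stated regime $n<d$, because some rank one matrix is then mapped to zero. The question behind their work therefore remains: \emph{can a low rank model be trained to global optimality under a general convex loss on arbitrary data, and at what cost?}

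There are two challenges. The first is the dimension. A search over a net of rank $r$ matrices takes time exponential in $dr$, and the guarantees for local search need a form of strong convexity that the hinge loss lacks. The second is the rank budget. Convex relaxations are efficient, but for error $\e$ they return a matrix of rank about $r/\e^2$. One would hope that a smaller increase, say to $10r$ or $r/\e$, already removes much of the difficulty.

In this paper, we settle both issues for convex losses that are Lipschitz in the Frobenius norm. As usual in nonsmooth optimization~\cite{ny}, $\e$ is measured in units of the Lipschitz constant times the radius of the search region. Our contributions are the following.
\begin{itemize}
\item We give a method that is $\e$-optimal at rank $r$ after $\exp(\Ocal(r^2/\e^2))$ gradient evaluations (Theorem~\ref{thm:main}). To our knowledge, this is the first dimension-free bound for a general convex loss without an increase in rank. It covers the hinge objective of~\cite{qian}, and also low rank distance metric learning (Corollary~\ref{cor:apps}).
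\item We show that the complexity has a sharp threshold at output rank $r/(4\e^2)$ (Theorem~\ref{thm:threshold}). Slightly above it, $\Ocal(1/\e^2)$ evaluations suffice. At every rank from $r$ to slightly below it, the complexity is $\exp(\Theta(r^2/\e^2))$.
\item We prove matching lower bounds for explicitly given inputs, under the gap exponential time hypothesis (Theorem~\ref{thm:eth}). The exponent $r^2/\e^2$ is needed for pairwise squared hinge losses, and output rank $o(r/\e^2)$ does not reduce it for general convex targets.
\end{itemize}
These are worst-case results. The constant in our exponent is large, and we report no experiments.

\section{Related Work}

\subsection{Similarity and Distance Metric Learning}

LMNN~\cite{lmnn} and OASIS~\cite{chechik} minimize convex hinge objectives. The low rank variants in~\cite{lmnn,frml,qian} optimize locally. Ihara et al.~\cite{ihara} give an approximation scheme for the number of constraints violated by a Mahalanobis metric in fixed dimension. Dimension-free exponential bounds are known for learning large margin halfspaces and norm-bounded networks~\cite{bds,zlwj}. They reduce the dimension by sampling or projecting the data, which requires the objective to be an average of terms that each depend on a bounded input. We assume only that the objective as a whole is convex and Lipschitz.

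\subsection{Optimization under a Rank Constraint}

Local methods reach a global optimum under restricted isometry or restricted strong convexity~\cite{jns,zhu,mcrae}. Without such assumptions, the general tool is to raise the rank. Greedy and conditional gradient methods need a rank that grows with the accuracy~\cite{hazan,geco,bhaskara}, and thresholding methods need a rank that grows with the condition number~\cite{liu,as}. The lower bounds usually quoted for conditional gradient methods use instances that have no good sparse or low rank solution~\cite{jaggi}. In our instances such a solution exists and is hard to find. Lin, Mirrokni and Woodruff~\cite{lmw} recently proved a conditional lower bound of this second kind for sparse least squares, in terms of the condition number.

The closest results that keep the rank are approximation schemes for particular entrywise losses. They cover squared error with low rank weights~\cite{rsw}, the $\ell_p$ error for $p<2$~\cite{ban,mw}, and the $\ell_p$ error for even $p>2$~\cite{abh}. They reach relative error, which we obtain only for a regularized objective. On the other hand, they rely on the form of the loss, through sketching or through convex hierarchies.

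We borrow several tools. Our upper bound uses the regret inequality for online gradient descent~\cite{zinkevich}, a damped preconditioner as in~\cite{precgd}, and the classical change of measure between shifted Gaussians. Replacing a factor by a random matrix in the gradient resembles feedback alignment~\cite{lillicrap}, where that matrix is kept fixed. Our oracle lower bound hides a random point in a convex body, as is done for the diameter problem in~\cite{brieden}. The rounding in Theorem~\ref{thm:eth}(b) follows the column selection method of Guruswami and Sinop~\cite{gs11}.

\section{Our Approach}

We write $\ip{A}{B}=\tr(A^\top B)$, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Lipschitz constants, distances and the projection $\pi_\C$ onto a closed convex set $\C$ refer to $\|\cdot\|_F$. A \emph{query} to a convex function $F:\R^{d\times d}\to\R$ returns its value and a subgradient at a chosen matrix. Throughout, $1\le r\le d$. The running times of our algorithms count real arithmetic operations and Gaussian samples.

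\subsection{Adaptive Regression as Convex Minimization}

Let $X=(\x_1,\dots,\x_n)\in\R^{d\times n}$, and give each pair a nonempty closed interval $I_{ij}$ of acceptable scores. With $\mathcal Y=\{Y:Y_{ij}\in I_{ij}\text{ for all }i,j\}$, the pairwise squared hinge loss is
\begin{equation}\label{eqn:hinge}
\Loss(M)=\sum_{i,j}\dist(\x_i^\top M\x_j,I_{ij})^2=\min_{Y\in\mathcal Y}\|X^\top MX-Y\|_F^2 .
\end{equation}
The objective of~\cite{qian} has $I_{ij}=[\delta_1,\infty)$ within a class and $I_{ij}=(-\infty,\delta_2]$ across classes. Their adaptive target is $\pi_{\mathcal Y}(X^\top MX)$. We use just one property of (\ref{eqn:hinge}): $\sqrt{\Loss}$ is a convex $1$-Lipschitz function of the scores. We therefore work with an arbitrary convex Lipschitz function $F$.

\subsection{High Dimensional Challenge}

Let $M_*=L_*R_*^\top$ be optimal, with $R_*^\top R_*=I$, and let $G$ be a subgradient of $F$ at $LR^\top$. Convexity gives
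\begin{equation}\label{eqn:split}
F(LR^\top)-F(M_*)\le\ip{G}{LR^\top-L_*R_*^\top}=\ip{G^\top L}{R-R_*}+\ip{GR_*}{L-L_*}.
\end{equation}
Ordinary gradient steps on $R$ control the first term. To control the second, $L$ should move along $-GR_*$, and $R_*$ is unknown. We replace it by a fresh Gaussian matrix $S$.

Two facts make this work. Shifting the mean of $S$ to $R_*$ changes its law by an amount that depends only on $\|R_*\|_F^2=r$. The noise in the step has second moment $\E\|GS\|_F^2=r\|G\|_F^2$. Neither quantity involves $d$. Alg.~\ref{alg:main} describes one run of the method.

\begin{algorithm}[h]
\caption{Alternating Descent with Randomly Projected Gradients}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} Lipschitz constant $\rho$, matrix $M_0$ of rank at most $r$, radius $D>0$, number of iterations $T$
\STATE Write $M_0=L_1R_1^\top$ with $L_1,R_1\in\R^{d\times r}$ and $R_1^\top R_1=I$
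\STATE Set $A=L_1^\top L_1+D^2I$ and $\mathcal B=\{L:\|L-L_1\|_F\le D\}$
\STATE Set $\eta=D/(\rho\sqrt{2rT})$ and $\eta'=(2D/\rho)\sqrt{r/T}$
\FOR{$t=1,\dots,T$}
\STATE Query $F$ at $M_t=L_tR_t^\top$ and obtain a subgradient $G_t$
\STATE Draw $S_t\in\R^{d\times r}$ with independent standard Gaussian entries
\STATE $L_{t+1}=\pi_{\mathcal B}(L_t-\eta G_tS_t)$
\STATE $R_{t+1}=R_t-\eta'G_t^\top L_tA^{-1}$
\ENDFOR
\RETURN the matrix $\hat M\in\{M_1,\dots,M_T\}$ of smallest value
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $F:\R^{d\times d}\to\R$ be convex and $\rho$-Lipschitz, let $0<\e\le1$, and let $T=\lceil225r/\e^2\rceil$. The output of Alg.~\ref{alg:main} has rank at most $r$, and with probability at least $e^{-rT}/4$ it satisfies
\begin{equation}\label{eqn:guarantee}
F(\hat M)\le\min\{F(M):\rank(M)\le r,\ \|M-M_0\|_F\le D\}+\e\rho D .
\end{equation}
Hence, for $\delta\le1/2$, the best of $\lceil4e^{rT}\ln(1/\delta)\rceil$ independent runs satisfies (\ref{eqn:guarantee}) with probability at least $1-\delta$. This takes $\exp(\Ocal(r^2/\e^2))\ln(1/\delta)$ queries and $\Ocal(d^2r)$ operations per query.
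\end{thm}

\paragraph{Remark 1} No warm start is needed: one may take $M_0=0$ and let $D$ bound the norm of the model. The loss need not be a sum over pairs, so convex triplet, softmax and listwise losses are included.

\begin{cor}\label{cor:apps}
Let $0<\e\le1$. Each of the following can be done with probability at least $0.99$.
\begin{itemize}
\item[(a)] For any data, intervals and $B>0$, one finds $\hat M$ of rank at most $r$ with
\[
\sqrt{\Loss(\hat M)}\le\min\big\{\sqrt{\Loss(M)}:\rank(M)\le r,\ \|X^\top MX\|_F\le B\big\}+\e B .
\]
The time is one SVD of $X$ plus $\exp(\Ocal(r^2/\e^2))\,(n^2+nd)$.
\item[(b)] For $0<\lambda\le1$, one minimizes $\Loss(M)+\lambda\|X^\top MX\|_F^2$ over all matrices of rank at most $r$ to within a factor $1+\e$. The time is one SVD of $X$ plus $\exp(\Ocal(r^2/(\lambda\e^2)))\,(n^2+nd)$.
\item[(c)] With $\exp(\Ocal(r^2/\e^2))$ queries, one obtains (\ref{eqn:guarantee}) with both $\hat M$ and $M$ restricted to be symmetric positive semi-definite (PSD).
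\end{itemize}
\end{cor}

\paragraph{Remark 2} Part (a) does not depend on the conditioning of $X$. With $B=n$, it says that the root mean square margin violation is within $\e$ of that of the best rank $r$ model whose root mean square score is at most one.

\paragraph{Remark 3} Theorem~\ref{thm:main} also gives the geometric convergence sought in~\cite{qian}, under a growth condition with an arbitrary constant. Let $\mathcal M_*\neq\emptyset$ be the set of minimizers of rank at most $r$, with value $F_*$. Suppose that $F(M)-F_*\ge\mu\dist(M,\mathcal M_*)$ whenever $\rank(M)\le r$, where $0<\mu\le\rho$. If $\dist(M_0,\mathcal M_*)\le D$, then (\ref{eqn:guarantee}) with $\e=\mu/(2\rho)$ gives $\dist(\hat M,\mathcal M_*)\le D/2$. Restarting from $\hat M$ with radius $D/2$ halves the bound again.

\subsection{Overparameterization Challenge}

We now allow the output to have rank $k\ge r$. Let $\mathcal K_r=\{M:\rank(M)\le r,\ \|M\|_F\le1\}$. Define $q(r,k,\e)$ as the least number of queries with which, in every dimension, some randomized algorithm does the following for every convex $1$-Lipschitz $F$: with probability at least $2/3$, it outputs $\hat M$ with
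\[
\rank(\hat M)\le k\qquad\text{and}\qquad F(\hat M)\le\min_{\mathcal K_r}F+\e .
\]
The algorithm may query matrices of any rank and norm, and its computation is unrestricted.

\begin{thm}\label{thm:threshold}
Let $k\ge r$ and $\e_*=\frac12\sqrt{r/k}$.
\begin{itemize}
\item[(a)] If $\e>\e_*$, then $q(r,k,\e)\le\lceil(\e-\e_*)^{-2}\rceil$.
\item[(b)] If $0<\e\le(1-\gamma)\e_*$ with $0<\gamma\le1/2$, then
\[
\frac23\exp\Big(\frac{\gamma^2r^2}{64\e^2}\Big)-1\ \le\ q(r,k,\e)\ \le\ \exp\Big(\Ocal\Big(\frac{r^2}{\e^2}\Big)\Big).
\]
The lower bound holds for differentiable nonnegative functions that vanish at a PSD member of $\mathcal K_r$.
\end{itemize}
\end{thm}

\paragraph{Remark 4} The equation $\e=\e_*$ reads $k=r/(4\e^2)$. Part (a) is the standard procedure of solving the nuclear norm relaxation and truncating the solution. Part (b) shows that the rank of this procedure is optimal, including the constant $1/4$. Saving one percent of that rank costs as much, up to the constant in the exponent, as going all the way down to rank $r$.

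\subsection{Explicit Inputs}

An algorithm that reads the data might do better than one that only makes queries. We rule this out under a standard hypothesis. Consider CNF formulas with $m$ clauses, where each clause has at most three literals on distinct variables and each variable occurs in at most $\Delta$ clauses. Call such a formula \emph{far} if every assignment violates at least $\delta_0m$ clauses. The randomized gap exponential time hypothesis (Gap-ETH)~\cite{dinur,mr} states that, for some constants $\Delta,\delta_0,c_0>0$, no randomized algorithm distinguishes satisfiable from far formulas in time $2^{c_0m}$. The bound on occurrences loses no generality~\cite{py}. Hidden constants below depend only on $\Delta$ and $\delta_0$.

\begin{thm}\label{thm:eth}
Let a formula with $m$ clauses be given.
\begin{itemize}
\item[(a)] Let $r\le m^{1/3}$. In randomized polynomial time one can construct data, intervals, a bound $B$ and an accuracy $\e=\Theta(r/\sqrt m)$ with two properties. If the formula is satisfiable, then with probability at least $0.9$ some $M$ of rank $r$ has $\|X^\top MX\|_F\le B$ and $\Loss(M)=0$. If it is far, then $\sqrt{\Loss(M)}>\e B$ for all $M$ of rank at most $r$.
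\item[(b)] Let $r\le k$ and $kr=o(m)$. In randomized time $2^{o(m)}$ one can construct $\e=\Theta(r/\sqrt m)$ and a convex set $\C$, given as a linear image of the feasible set of a semidefinite program, with two properties. If the formula is satisfiable, then $\C\cap\mathcal K_r\neq\emptyset$ with probability at least $0.9$. If it is far, then no matrix of rank at most $k$ is within distance $\e$ of a point of $\C$.
\end{itemize}
\end{thm}

\paragraph{Remark 5} In both parts $r^2/\e^2=\Theta(m)$. Under Gap-ETH, part (a) gives a constant $c>0$ such that the guarantee of Corollary~\ref{cor:apps}(a) cannot be met in time $2^{cr^2/\e^2}\mathrm{poly}(n,d)$, for any fixed $r$ or for growing $r$. In part (b), $kr=o(m)$ means $k=o(r/\e^2)$. For such output ranks, the two cases cannot be told apart in time $2^{o(r^2/\e^2)}$ times a polynomial in the input size.

\section{Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}

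We begin with two lemmas. The first is the regret bound of~\cite{zinkevich}.

\begin{lem}\label{lem:ogd}
Let $\C$ be a closed convex subset of a Euclidean space, and let $z_{t+1}=\pi_\C(z_t-\eta g_t)$ for arbitrary vectors $g_t$. Then every $z\in\C$ satisfies
\[
\sum_{t=1}^T\ip{g_t}{z_t-z}\le\frac{\|z_1-z\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|g_t\|^2 .
\]
\end{lem}
\begin{proof}
Sum the inequalities $\|z_{t+1}-z\|^2\le\|z_t-z\|^2-2\eta\ip{g_t}{z_t-z}+\eta^2\|g_t\|^2$.
\end{proof}

\begin{lem}\label{lem:align}
Let $M_0=L_1R_1^\top$ with $R_1^\top R_1=I_r$. Every $M_*$ of rank at most $r$ can be written as $L_*R_*^\top$ with $R_*^\top R_*=I_r$ and $\|L_*-L_1\|_F\le\|M_*-M_0\|_F$.
\end{lem}
\begin{proof}
Write $M_*=LR^\top$ with $R^\top R=I_r$. Choose an orthogonal matrix $O$ with $\ip{LO}{L_1}=\|L^\top L_1\|_*$, and set $L_*=LO$ and $R_*=RO$. Since $\|R_1^\top R\|_2\le1$,
\[
\ip{M_*}{M_0}=\tr(L^\top L_1R_1^\top R)\le\|L^\top L_1\|_*=\ip{L_*}{L_1}.
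\]
Also $\|M_*\|_F=\|L_*\|_F$ and $\|M_0\|_F=\|L_1\|_F$. Expanding the two squared distances gives the claim.
\end{proof}

We now prove the theorem. Replacing $F(M)$ by $F(DM)/(\rho D)$ and $M_0$ by $M_0/D$ only rescales the iterates, so we assume $\rho=D=1$. Then $\|G_t\|_F\le1$. Let $M_*=L_*R_*^\top$ attain the minimum in (\ref{eqn:guarantee}), factored as in Lemma~\ref{lem:align}. In particular $L_*\in\mathcal B$.

\paragraph{The right factor.}
The matrices $R_tA^{1/2}$ follow the recursion of Lemma~\ref{lem:ogd} on the whole space, with step $\eta'$ and $g_t=G_t^\top L_tA^{-1/2}$. Since $L_t\in\mathcal B$, every vector $v$ satisfies
\[
\|L_tv\|^2\le2\|L_1v\|^2+2\|v\|^2=2v^\top Av .
\]
Thus $\|L_tA^{-1/2}\|_2^2\le2$ and $\|g_t\|_F^2\le2$. Next, $L_1(R_*-R_1)^\top=(L_1-L_*)R_*^\top+(M_*-M_0)$ has Frobenius norm at most $2$. Therefore
\[
\|(R_*-R_1)A^{1/2}\|_F^2=\|L_1(R_*-R_1)^\top\|_F^2+\|R_*-R_1\|_F^2\le4+4r\le8r .
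\]
Lemma~\ref{lem:ogd} now gives
\begin{equation}\label{eqn:right}
\sum_{t}\ip{G_t^\top L_t}{R_t-R_*}\le\frac{4r}{\eta'}+\eta'T=4\sqrt{rT}.
\end{equation}

\paragraph{The left factor.}
Put $\Xi_t=S_t-R_*$, so that $G_tR_*=G_tS_t-G_t\Xi_t$. Apply Lemma~\ref{lem:ogd} to the sequence $L_t$ with $g_t=G_tS_t$, and combine the result with (\ref{eqn:split}) and (\ref{eqn:right}). For every outcome of $S_1,\dots,S_T$ we get
\begin{equation}\label{eqn:psi}
T\big(F(\hat M)-F(M_*)\big)\le\Psi:=4\sqrt{rT}+\frac1{2\eta}+\frac\eta2\sum_t\|G_tS_t\|_F^2+\Big|\sum_t\ip{G_t\Xi_t}{L_t-L_*}\Big| .
\end{equation}

\paragraph{A shifted law.}
Let $\mathbb P$ be the true law of $(S_1,\dots,S_T)$. Let $\mathbb Q$ be the law under which the $\Xi_t$ are independent standard Gaussian matrices. The matrices $G_t$ and $L_t$ are determined by $S_1,\dots,S_{t-1}$. Under $\mathbb Q$, the conditional mean of $\|G_tS_t\|_F^2$ given this past is
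\[
\|G_tR_*\|_F^2+r\|G_t\|_F^2\le2r .
\]
The terms of the last sum in (\ref{eqn:psi}) are martingale differences under $\mathbb Q$, with conditional variances $\|G_t^\top(L_t-L_*)\|_F^2\le4$. Hence
\[
\E_{\mathbb Q}\Psi\le4\sqrt{rT}+\sqrt{2rT}+2\sqrt T\le7.5\sqrt{rT}\le\e T/2 .
\]
Since $\Psi\ge0$, Markov's inequality shows that the event $\mathcal E=\{\Psi\le\e T\}$ has $\mathbb Q(\mathcal E)\ge1/2$. On $\mathcal E$, the bound (\ref{eqn:guarantee}) holds.

\paragraph{Back to the true law.}
The density of $\mathbb Q$ with respect to $\mathbb P$ is $\Lambda=\exp(\sum_t\ip{S_t}{R_*}-rT/2)$. Under $\mathbb P$ the sum in the exponent is a centered Gaussian of variance $rT$, so $\E_{\mathbb P}\Lambda^2=e^{rT}$. The Cauchy--Schwarz inequality gives
\[
\tfrac14\le\mathbb Q(\mathcal E)^2=\big(\E_{\mathbb P}[\Lambda\mathbf 1_{\mathcal E}]\big)^2\le e^{rT}\,\mathbb P(\mathcal E).
\]
This proves the claim for one run. The claim for independent runs follows from $(1-p)^j\le e^{-pj}$. \qed

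\subsection{Proof of Corollary~\ref{cor:apps}}

(a) Let $X=P\Sigma Q^\top$ be a compact SVD, where $Q\in\R^{n\times s}$ and $s=\rank(X)$. We may assume $r\le s$. We have $X^\top MX=QZQ^\top$ for $Z=\Sigma P^\top MP\Sigma$. Conversely, every $Z$ arises from $M=P\Sigma^{-1}Z\Sigma^{-1}P^\top$. Neither map increases the rank, and $\|Z\|_F=\|X^\top MX\|_F$.

Apply Theorem~\ref{thm:main} to $F(Z)=\dist(QZQ^\top,\mathcal Y)$ with $\rho=1$, starting point $0$ and $D=B$. Let $E=QZQ^\top-\pi_{\mathcal Y}(QZQ^\top)$ be the residual from the adaptive target. A subgradient is $Q^\top EQ/\|E\|_F$, or $0$ if $E=0$. For $Z$ in factored form, we can compute $E$ and multiply this subgradient or its transpose by an $s\times r$ matrix in $\Ocal(n^2r)$ operations. The output is also returned in factored form.

(b) The function $F(Z)=(\dist(QZQ^\top,\mathcal Y)^2+\lambda\|Z\|_F^2)^{1/2}$ is convex and $\sqrt2$-Lipschitz. We may assume $F(0)>0$. Let $F_*$ be its minimum over rank at most $r$. A minimizer has norm at most $D_*=F_*/\sqrt\lambda$, so
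\[
F_*\le F(0)\le F_*+\sqrt2D_*\le3F_*/\sqrt\lambda .
\]
Thus one of the radii $D=2^{-j}F(0)/\sqrt\lambda$, for integers $0\le j\le\log_2(3/\sqrt\lambda)$, lies in $[D_*,2D_*]$. Apply Theorem~\ref{thm:main} from $0$ with each radius and accuracy $\e\sqrt\lambda/9$. The best output has value at most $(1+\e/3)F_*$, and $(1+\e/3)^2\le1+\e$.

(c) Let $\mathcal S$ be the PSD cone. Apply Theorem~\ref{thm:main} with accuracy $\e/2$ to the $2\rho$-Lipschitz function $\tilde F=F+\rho\dist(\cdot,\mathcal S)$. Call the result $M'$, and return $\hat M=\pi_{\mathcal S}(M')$. The bound on the value holds because $F(\hat M)\le\tilde F(M')$ and $\tilde F=F$ on $\mathcal S$.

It remains to bound the rank. The matrix $\hat M$ is the positive part of $(M'+M'^\top)/2$. The quadratic form of this symmetric matrix vanishes on $\ker M'$, which has codimension at most $r$. So it has at most $r$ positive eigenvalues. \qed

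\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Upper bounds.}
The upper bound in (b) is Theorem~\ref{thm:main}. For (a), the ball $\{\|M\|_*\le\sqrt r\}$ contains $\mathcal K_r$. Run $T$ steps of projected subgradient descent on this ball from $0$, with step $1/\sqrt T$. By Lemma~\ref{lem:ogd} and convexity, the average iterate $\bar M$ has $F(\bar M)\le\min_{\mathcal K_r}F+1/\sqrt T$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ satisfy the standard truncation estimate
\[
\sum_{i>k}\sigma_i^2\le\frac1k\Big(\sum_{i\le k}\sigma_i\Big)\Big(\sum_{i>k}\sigma_i\Big)\le\frac{\|\bar M\|_*^2}{4k}\le\e_*^2 .
\]
Truncating $\bar M$ to rank $k$ therefore adds at most $\e_*$ to its value. Take $T=\lceil(\e-\e_*)^{-2}\rceil$.

The lower bound uses a concentration estimate. Let $\mathcal P$ be the convex hull of the orthogonal projectors of rank $K$ in $\R^{2K}$.

\begin{lem}\label{lem:conc}
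Let $r\le K$, and let $P$ be a uniformly random orthogonal projector of rank $r$ in $\R^{2K}$. For every $\Pi\in\mathcal P$ and $\theta>0$,
\[
\Pr\big[\ip{\Pi}{P}<(1-\theta)r/2\big]\le e^{-\theta^2Kr/2}.
\]
\end{lem}
\begin{proof}
Realize $P$ as the projector onto the column space of a standard Gaussian matrix $\Gamma\in\R^{2K\times r}$, and put $W=\Gamma\Gamma^\top/\|\Gamma\|_F^2$. The matrix $\E[W\mid P]$ has trace one, is supported on the range of $P$, and is invariant under orthogonal maps of that range. So it equals $P/r$.

Suppose first that $\Pi$ is a projector. Then $\ip{\Pi}{W}$ has the $\mathrm{Beta}(Kr/2,Kr/2)$ distribution. The variable $\zeta=1-2\ip{\Pi}{W}$ is symmetric, and $\zeta^2$ has the $\mathrm{Beta}(1/2,Kr/2)$ distribution. Hence
\[
\E\zeta^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{Kr+2i+1}\le\frac{(2j-1)!!}{(Kr)^j},
\qquad\text{so}\qquad \E e^{\tau\zeta}\le e^{\tau^2/(2Kr)} .
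\]
By the conditional Jensen inequality, $\E\exp(\tau(1-2\ip{\Pi}{P}/r))\le e^{\tau^2/(2Kr)}$. The left side is convex in $\Pi$, so this bound extends to all of $\mathcal P$. Markov's inequality with $\tau=\theta Kr$ finishes the proof.
\end{proof}

\paragraph{The hard functions.}
Let $K=\lfloor(1-\gamma)^2r/(4\e^2)\rfloor$. The assumptions give $K\ge k\ge r$ and $K\ge r/(32\e^2)$. Fix $0<\theta<\gamma$ and put $b=(1-\theta)\sqrt r/2$. Then $b/\sqrt K>\e$, and we fix $0<\nu<b/\sqrt K-\e$. In dimension $d=2K$, define
\[
\C_0=\{M:\ip{\Pi}{M}\ge b\ \text{ for all }\Pi\in\mathcal P\}.
\]
Let $Z=P/\sqrt r\in\mathcal K_r$, with $P$ as in Lemma~\ref{lem:conc}. Let $\C_Z$ be the closed convex hull of $\C_0\cup\{Z\}$. Write $\pi_0$ and $\pi_Z$ for the projections onto these two sets. Define
\[
F_Z(M)=\sqrt{\dist(M,\C_Z)^2+\nu^2}-\nu ,
\]
and define $F_0$ in the same way from $\C_0$. These functions are convex, nonnegative, differentiable and $1$-Lipschitz. Their values and gradients at $M$ are determined by $M$ and its projection. Also $F_Z(Z)=0$.

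\paragraph{Low rank matrices are far from $\C_0$.}
If $\rank(M)\le k$, then $\ker M$ contains a subspace of dimension $K$. Its projector $\Pi$ has $\ip{\Pi}{M}=0$ and $\|\Pi\|_F=\sqrt K$. Therefore $\dist(M,\C_0)\ge b/\sqrt K$, and
\begin{equation}\label{eqn:far}
F_0(M)>\e\qquad\text{whenever }\rank(M)\le k .
\end{equation}

\paragraph{A fixed query does not detect $Z$.}
Fix any matrix $M$. Every $\Pi\in\mathcal P$ has trace $K$. Hence $\C_0-(b/K)I$ is the polar of the closed convex cone $\{-\lambda\Pi:\lambda\ge0,\ \Pi\in\mathcal P\}$. Moreau's decomposition gives $\lambda\ge0$ and $\Pi\in\mathcal P$, depending only on $M$, with
\[
M-\pi_0(M)=-\lambda\Pi\qquad\text{and}\qquad\lambda\big(\ip{\Pi}{\pi_0(M)}-b\big)=0 .
\]
It follows that $\ip{M-\pi_0(M)}{Z-\pi_0(M)}=\lambda(b-\ip{\Pi}{Z})$. If this number is at most zero, then the closed convex set $\{Y:\ip{M-\pi_0(M)}{Y-\pi_0(M)}\le0\}$ contains both $\C_0$ and $Z$. It then contains $\C_Z$, which means that $\pi_Z(M)=\pi_0(M)$. By Lemma~\ref{lem:conc},
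\begin{equation}\label{eqn:hide}
\Pr[\pi_Z(M)\neq\pi_0(M)]\le\Pr[\ip{\Pi}{Z}<b]\le e^{-\theta^2Kr/2}.
\end{equation}

\paragraph{Conclusion.}
Take an algorithm that makes at most $q$ queries, fix its random seed, and run it on $F_0$. Its queries and its output are at most $q+1$ matrices that do not depend on $Z$. By (\ref{eqn:hide}), the two projections agree at all of them, except with probability $(q+1)e^{-\theta^2Kr/2}$.

When they agree, the run on $F_Z$ receives the same answers and returns the same $\hat M$, and $F_Z(\hat M)=F_0(\hat M)$. This run fails by (\ref{eqn:far}), because $\min_{\mathcal K_r}F_Z=0$. Averaging over the seed, a correct algorithm must have $(q+1)e^{-\theta^2Kr/2}\ge2/3$. Let $\theta$ tend to $\gamma$ and use $K\ge r/(32\e^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}

Both reductions store an assignment in an $N\times r$ array $U$, with $Nr=\Theta(m)$. We encode true by $1$ and false by $-1$, and we set $\sign(0)=1$. Each cell receives an independent uniform sign $s_{ia}$, and the truth value stored in it is $s_{ia}U_{ia}$. These signs will make the columns of $U$ nearly orthogonal. Let $h=\lceil\sqrt r\rceil$, and let $\xi\le1/2$ be a small positive rational constant. There are at most $3m$ variables.

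\paragraph{Part (a): the layout.}
Greedily color the variables with $2\Delta+1$ colors so that the variables of each clause have different colors. Split each color class into \emph{rows} of $g=\lceil r/(3\Delta)\rceil$ variables, the last row possibly smaller. This gives at most $3m/g+2\Delta+1\le12\Delta m/r$ rows. Add empty rows until their number $N$ is the least perfect square that is at least $12\Delta m/r$. Then $Nr=\Theta(m)$ and $N\ge r^2$.

Say that two clauses conflict if they contain different variables of the same row. A clause conflicts with at most $3(g-1)\Delta<r$ others. So we can greedily give each clause a \emph{column} in $\{1,\dots,r\}$, with different columns for conflicting clauses. A variable of row $i$ \emph{owns} the cell $(i,a)$ if it occurs in a clause of column $a$. By construction, no cell has two owners.

\paragraph{The instance.}
Let $d=r+N$, with standard basis $e_1,\dots,e_r,f_1,\dots,f_N$. The examples are the basis vectors, the vectors $(\pm e_a\pm e_b)/h$ for $a<b$, and one vector for each clause $C$. If $C$ has column $a$, that vector is $\x_C=h^{-1}\sum\sigma s_{ia}f_i$. The sum runs over the literals of $C$, where $\sigma=\pm1$ is the sign of the literal and $i$ is the row of its variable. We impose the following intervals, and set $I_{ij}=\R$ for all other pairs.
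\begin{itemize}
\item[(i)] $e_a^\top Me_b$ equals $1$ if $a=b$, and $0$ otherwise.
\item[(ii)] $|f_i^\top Me_a|\le1/\sqrt N$ and $|e_a^\top Mf_i|\le1/\sqrt N$.
\item[(iii)] $f_i^\top Mf_i\ge r/N$.
\item[(iv)] $f_i^\top M(s_{ia}e_a-s_{ib}e_b)/h=0$ if $a<b$ and the cells $(i,a)$ and $(i,b)$ have the same owner.
\item[(v)] $\x_C^\top Me_a\ge(2-|C|)/(h\sqrt N)$ for each clause $C$, where $a$ is its column.
\end{itemize}
The vectors $(\pm e_a\pm e_b)/h$ contribute at most $4I$ to $XX^\top$. Each row meets at most $g\Delta\le h^2\Delta$ clauses, so the clause vectors contribute at most $3\Delta I$. Thus $\|X\|_2^2\le c_1:=5+3\Delta$. Set $B=8c_1h$ and $\e=\xi r/(B\sqrt N)=\Theta(r/\sqrt m)$. Write a general matrix in blocks as
\[
M=\begin{pmatrix}H&V^\top/\sqrt N\\ U/\sqrt N&W\end{pmatrix},\qquad U,V\in\R^{N\times r}.
\]

\paragraph{Satisfiable formulas.}
Fix a satisfying assignment. Let $s_{ia}U_{ia}$ be the value of the owner of $(i,a)$, or $1$ if there is no owner. Take $H=I$, $V=U$ and $W=UU^\top/N$. Then $M$ has rank $r$ and meets (i)--(v). The entries of $U$ are independent uniform signs, so
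\[
\E\|M\|_F^2=\E\|I+U^\top U/N\|_F^2=4r+r(r-1)/N\le5r .
\]
With probability at least $1-5/64$ we have $\|M\|_F\le8h$, and then $\|X^\top MX\|_F\le B$.

\paragraph{Far formulas.}
Suppose that $\rank(M)\le r$ and $\Loss(M)\le(\e B)^2=\xi^2r^2/N\le\xi^2$. By (i), $\|H-I\|_2\le\xi$. So $H$ is invertible, $\|H^{-1}-I\|_2\le2\xi$, and the rank bound forces $W=UH^{-1}V^\top/N$.

Let $\bar U$ and $\bar V$ be $U$ and $V$ with entries clipped to $[-1,1]$. By (ii), both $\|U-\bar U\|_F$ and $\|V-\bar V\|_F$ are at most $\xi r\le\xi\sqrt{Nr}$. By (iii) and the Cauchy--Schwarz inequality, $\tr W\ge(1-\xi)r$. Therefore
\[
(1-\xi)Nr\le\ip{UH^{-1}}{V}\le\ip{\bar U}{\bar V}+\big(2\xi+\xi^2+2\xi(1+\xi)^2\big)Nr\le\sum_{i,a}|\bar U_{ia}|+7\xi Nr .
\]
So $\sum_{i,a}(1-|\bar U_{ia}|)\le8\xi Nr$, and the matrix $\hat U=\sign(U)$ satisfies $\|U-\hat U\|_F^2\le9\xi Nr$.

Call a cell \emph{bad} if $|U_{ia}-\hat U_{ia}|>1/3$. There are at most $81\xi Nr$ bad cells. Call a constraint of type (iv) or (v) \emph{bad} if it is violated by at least $1/(h\sqrt N)$. There are at most $\xi^2h^2N\le2\xi Nr$ bad constraints. Discard a clause if its constraint (v) is bad, or if one of its variables has a bad cell or a bad constraint (iv). At most $83\Delta\xi Nr$ clauses are discarded.

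Give each variable the value $s_{ia}\hat U_{ia}$ of one of its cells, and consider a remaining clause $C$. For each of its variables, all cells give the same value. Otherwise two of them would have $|s_{ia}U_{ia}-s_{ib}U_{ib}|\ge4/3$, making a constraint (iv) bad. If all literals of $C$ were false, then $\sum\sigma s_{ia}U_{ia}\le-|C|+|C|/3\le1-|C|$, making its constraint (v) bad. So $C$ is satisfied. We choose $\xi$ with $83\Delta\xi Nr<\delta_0m$. Then the formula is not far, which proves (a).

\paragraph{Part (b): the instance.}
Let $N$ be the least perfect square with $Nr\ge3m$, and give each variable its own cell. Note that $r\le k=o(N)$. For each set $J$ of at most $2k+3$ rows, the program has a probability distribution $\mu_J$ on $\{\pm1\}^{J\times r}$. We require these distributions to have consistent marginals. We also require $\mu_J$ to be supported on arrays that satisfy every clause whose variables lie in the rows $J$.

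Let $U_i$ denote row $i$, and define $\Sigma_{ij}=\E_{\mu_{\{i,j\}}}\ip{U_i}{U_j}$. The last constraint is $\Sigma\succeq0$. Let $\C$ be the set of all resulting matrices $\Sigma/(5Nh)$, and let $\e=\xi r/(5h\sqrt N)=\Theta(r/\sqrt m)$. The size of the program is polynomial in $m$ and in $\sum_{j\le2k+3}\binom Nj2^{jr}=2^{o(m)}$.

If the formula is satisfiable, fix a satisfying assignment, store $1$ in the unused cells, and take point masses. Then $\Sigma=UU^\top$ for a uniformly random sign matrix $U$, and $\E\|\Sigma\|_F^2=rN^2+r(r-1)N\le2rN^2$. So $\Sigma/(5Nh)\in\mathcal K_r$ with probability at least $1-2/25$.

\paragraph{Rounding.}
We use the following theorem of Guruswami and Sinop~\cite{gs12}. Let $\Phi$ be a real matrix with at least $t\ge k$ columns. Then the projector $\Pi$ onto the span of some $t$ of its columns satisfies
\[
\|\Phi-\Pi\Phi\|_F^2\le\frac{t+1}{t-k+1}\sum_{i>k}\sigma_i(\Phi)^2 .
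\]

Suppose that a point of $\C$ is within $\e$ of a matrix of rank at most $k$. Then $\Sigma$ is within $\xi r\sqrt N$ of such a matrix. By the Eckart--Young theorem and the Cauchy--Schwarz inequality, its eigenvalues satisfy $\sum_{i>k}\lambda_i(\Sigma)\le\xi Nr$. Apply the theorem to $\Phi=\Sigma^{1/2}$, with columns $\phi_i$, and $t=2k$. We obtain a set $J$ of $2k$ indices and coefficients $c_{ij}$ with
\begin{equation}\label{eqn:css}
\sum_{i=1}^N\E_{\mu_{J\cup\{i\}}}\Big\|U_i-\sum_{j\in J}c_{ij}U_j\Big\|^2=\sum_{i=1}^N\Big\|\phi_i-\sum_{j\in J}c_{ij}\phi_j\Big\|^2\le2\xi Nr .
\end{equation}
The equality holds because both sides expand to the same linear function of $\Sigma$.

Draw the rows in $J$ from $\mu_J$, and set $\hat U_i=\sign(\sum_{j\in J}c_{ij}U_j)$ for every $i$. Fix a clause, and let $J'$ consist of $J$ and the rows of that clause. By consistency, we can extend the draw to a sample $U$ from $\mu_{J'}$, and this sample satisfies the clause. So $\hat U$ violates the clause only if $\hat U_{ia}\neq U_{ia}$ at one of its cells. In that case $(U_{ia}-\sum_jc_{ij}U_{ja})^2\ge1$.

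Each cell belongs to at most $\Delta$ clauses. By (\ref{eqn:css}), the expected number of violated clauses is at most $2\Delta\xi Nr$. This is less than $\delta_0m$ for small $\xi$, so the formula is not far. \qed

\section{Conclusions}

In this work, we determined the worst-case cost of global optimality for low rank learning with a convex Lipschitz loss, up to the constant in the exponent. The cost is $\exp(\Theta(r^2/\e^2))$ gradient evaluations, with no dependence on the dimension, and an alternating method driven by random projections attains it. Additional rank does not change the order of the exponent until it approaches $r/(4\e^2)$, and beyond that point the cost is polynomial. In particular, low rank similarity learning with the squared hinge loss has an efficient approximation scheme on arbitrary data.

Two questions remain open. Our hard pairwise instances use margins that depend on the pair, so margins given by class labels might allow a smaller exponent. Our lower bounds for overparameterized outputs use general convex target sets, and we do not know the threshold for the pairwise hinge loss alone.

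\end{document}
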